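# Empirical Estimates in Stochastic Optimization: Quasiconvex Costs and the Radon Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a stochastic program whose cost is Lipschitz in an $s$-dimensional random vector with Pareto-type marginal tails of index $\alpha>1$. Its optimal value is estimated from $N$ independent observations. Kaňková stated the rate $N^{-\beta}$, $\beta<1/2-1/\alpha$, for every $s$. For $s\ge3$ this needs a further hypothesis, because the error can be of order $N^{-1/s}$.

We determine the worst-case exponent when the sublevel sets of the cost belong to a given intersection-closed family. It is $\min\{1/2,\,1-1/\alpha\}$ if the family has a finite Radon number, and $\min\{1/2,\,1/s,\,1-1/\alpha\}$ otherwise. For costs quasiconvex in $n\le N$ decision variables, the mean error is $O(\sqrt{n/N})$ if $\alpha>2$ and $O((n\ln(eN/n)/N)^{1-1/\alpha})$ if $\alpha<2$. For $n\ge2$ these orders are the best that hold uniformly in $s$. The bounds need no continuity in the decision, and the expected cost need not be quasiconvex.

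**Key words.** Stochastic programming, empirical estimates, convergence rate, Pareto tails, quasiconvexity, Radon number, colourful Helly theorem, proper efficiency

## 1 Introduction

Let $\xi=(\xi_1,\dots,\xi_s)$ be a random vector on a probability space $(\Omega,\mathcal S,P)$, with distribution function $F$ and support $Z_F$. We write $\|\cdot\|$ for the $\mathcal L_1$ norm in $R^s$. Given a nonempty set $X\subset R^n$ and a cost $g_0:X\times R^s\to R$, the one-stage problem asks for

$$\varphi(F)=\inf\{\mathsf E_Fg_0(x,\xi)\mid x\in X\}.\tag{1}$$

An independent sample $\xi^1,\dots,\xi^N$ from $F$, with empirical distribution function $F^N$, gives the estimate

$$\varphi(F^N)=\inf\{\mathsf E_{F^N}g_0(x,\xi)\mid x\in X\}.\tag{2}$$

The main theorem of Kaňková [15, Theorem 4] assumes that $X$ is compact, that $g_0$ is uniformly continuous and Lipschitz in $z$, and that the marginal densities obey Pareto bounds with indices $\alpha_i$. Put $\alpha=\min_i\alpha_i$. After elimination of its auxiliary parameters, the theorem asserts that

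$$N^\beta|\varphi(F^N)-\varphi(F)|\to0\ \text{ in probability for }0<\beta<\tfrac12-\tfrac1\alpha.\tag{3}$$

This line of work was continued in [16]. The Wasserstein bounds of Fournier and Guillin [9] give (3) for all $\beta<\min\{1/2,1/s,1-1/\alpha\}$. The term $1/s$ cannot be omitted, as the following adaptation of an observation of Dudley [7] shows.

**Example.** Let $s\ge3$ and let $F$ be uniform on $[0,1]^s$. Take the 1-Lipschitz functions with mean zero on the cube, extended to $R^s$ by coordinatewise projection. They form a compact set in the supremum norm. This set is therefore the image of a Cantor set $X$ under a continuous map $x\mapsto g_0(x,\cdot)$. The hypotheses of [15, Theorem 4] hold with arbitrarily large $\alpha_i$, and $\varphi(F)=0$.

One of the functions $g_0(x,\cdot)$ is the centred distance to the sample. For a small $\kappa_s>0$, $N$ balls of radius $2\kappa_sN^{-1/s}$ cover at most half of the cube. Hence $\varphi(F^N)\le-\kappa_sN^{-1/s}$, contrary to (3). The step of [15] that fails is its Proposition 1, since equal marginals do not imply equal optimal values.

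Some structure in the variable $x$ is thus necessary. Earlier results use one of three kinds:

- Lipschitz or Hölder continuity in $x$ [20], [21];
- entropy or Vapnik–Chervonenkis conditions [17], [19];
- convexity, together with bounds on subgradients [6], [12], [18].

We use only the intersection pattern of the sublevel sets $\{x:g_0(x,z)\le t\}$. If they lie in an intersection-closed family with a finite Radon number, then (3) holds for every $\alpha>1$ and every $\beta<\min\{1/2,1-1/\alpha\}$ (Theorem 1). Densities, compactness and continuity in $x$ are not required. Quasiconvex costs are the principal case, and for them we also find the sharp dependence on $n$, uniformly in $s$ (Theorem 2). Every intersection-closed family with an infinite Radon number admits errors of order $N^{-1/s}$ (Theorem 3). If the Radon number is finite and the hypotheses of [15] hold, the estimate converges at the rate of a single sample mean (Theorem 4).

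These results cannot come from uniform convergence. Following a device of Feldman [8], place the Cantor set of the Example on a circle and extend $g_0(\cdot,z)$ to the convex hull by its convex envelope. The new cost is convex in $x$ and Lipschitz in $z$, and its uniform error is still at least $\kappa_sN^{-1/s}$. First-order optimality conditions do not suffice either, because an average of quasiconvex functions can have many local minima.

Our proof treats the observations as the criteria of a multiobjective problem. We show that the properly efficient points of this problem, in a sense close to that of Geoffrion [11], have small metric entropy, and that these points control the optimal value.

## 2 Definitions and Auxiliary Assertions

### 2.1 Tails and Empirical Means

Fix $\alpha>1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\alpha$. A random variable $H$ *has scale* $c\ge0$ if $P\{|H|>t\}\le(c/t)^\alpha$ for all $t>0$. For $u\ge1$ and $q\in\{0,1,2\}$ put

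$$\rho_q(u)=\begin{cases}u^{-1/2},&\alpha>2,\\ u^{-1/2}\ln^{(q+1)/2}(eu),&\alpha=2,\\ \big(u^{-1}\ln^q(eu)\big)^{1-1/\alpha},&1<\alpha<2.\end{cases}$$

The first lemma collects standard facts.

**Lemma 1.**

1. If $H_1,\dots,H_k$ have scales $c_1,\dots,c_k$, then $\sum|H_i|$ has scale $\frac{\alpha}{\alpha-1}\sum c_i$.
2. If $\alpha\le2$ and $H\ge0$ has scale $c$, then for every $u\ge1$ there is $T\ge0$ with
$$\mathsf E(H-T)_++\big(u^{-1}\ln^q(eu)\,\mathsf E\min(H,T)^2\big)^{1/2}\lesssim c\rho_q(u).$$
3. The average of $N$ independent copies of a variable with scale $c$ has mean absolute error $\lesssim c\rho_0(N)$.
4. If $S$ is a finite sum of independent symmetric variables bounded by $T>0$, and $V=\mathsf ES^2$, then $\mathsf E|S|\ge V/\sqrt{3V+T^2}$.

**Proof.** For every event $B$ we have $\mathsf E|H_i|1_B\le\frac\alpha{\alpha-1}c_iP(B)^{1-1/\alpha}$. Summing with $B=\{\sum|H_i|>t\}$ gives part 1.

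In part 2 let $c=1$. Then $\mathsf E(H-T)_+\lesssim T^{1-\alpha}$. For $\alpha<2$ we have $\mathsf E\min(H,T)^2\lesssim T^{2-\alpha}$, and we take $T=(u/\ln^q(eu))^{1/\alpha}$. For $\alpha=2$ we take $T=u$, so that $\mathsf E\min(H,T)^2\le1+2\ln u$.

Part 3 follows from the variance bound if $\alpha>2$. Otherwise truncate at $\pm T$ and use part 2 with $q=0$, $u=N$. Part 4 follows from $V^3\le(\mathsf E|S|)^2\,\mathsf ES^4$ and $\mathsf ES^4\le3V^2+T^2V$. □

Let $\mathcal W_N=\sup_f|\mathsf E_{F^N}f-\mathsf E_Ff|$, where $f$ runs over the 1-Lipschitz functions. This is the Wasserstein distance between $F^N$ and $F$.

**Lemma 2.** [9, Theorem 1] If $p>1$ and $p\notin\{2,s/(s-1)\}$, then

$$\mathsf E\mathcal W_N\le M(s,p)\,(\mathsf E\|\xi\|^p)^{1/p}\big(N^{-1/\max(2,s)}\ln(eN)+N^{1/p-1}\big).$$

### 2.2 Convexities

All families $\mathcal C$ of subsets of $X$ are assumed to contain $\emptyset$ and $X$. A family is a *convexity* if it is closed under arbitrary intersections. The *hull* of a set is then the smallest member of $\mathcal C$ that contains it.

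**Definition.** The *Radon number* of a convexity is the least $r$ such that every sequence of $r$ points can be split into two parts whose hulls intersect. It is infinite if there is no such $r$.

By Radon's theorem, the convex subsets of a convex set $X\subset R^n$ have Radon number at most $n+2$. We shall need the colourful Helly theorem of Holmsen and Lee, and we include its short proof.

**Lemma 3.** [14] Let $\mathcal C$ be a convexity with Radon number at most $r$. There is $K=K(r)$ with the following property. If each of $K$ finite subfamilies of $\mathcal C$ has empty intersection, then one can select one set from each subfamily so that the selected sets have empty intersection.

**Proof.** A minimal finite family $C_1,\dots,C_k$ with empty intersection has $k<r$. Otherwise choose $x_a\in\bigcap_{b\ne a}C_b$ and split these points into two parts whose hulls share a point. For each $b$ one of the two parts lies in $C_b$, so the shared point lies in every $C_b$.

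Next, any $r^j$ points can be split into $2^j$ parts whose hulls share a point. For the induction step, divide the points into $r$ equal groups and split each group into $2^{j-1}$ numbered parts. Then split the $r$ resulting common points into two sides with intersecting hulls. On each side, merge the parts with equal numbers.

Fix $j$ with $2^j\ge r$. Let $K$ be the number of maps $\chi:\{1,\dots,r^j\}\to\{1,\dots,2^j\}$, and label the subfamilies by these maps. In subfamily $\chi$ choose sets $C_{\chi,1},\dots,C_{\chi,2^j}$ with empty intersection, allowing repetitions. If every selection had a common point, we could choose $x_a\in\bigcap_\chi C_{\chi,\chi(a)}$ for $a\le r^j$. For some $\chi$, the hulls of the sets $\{x_a:\chi(a)=l\}$ share a point. The $l$-th hull lies in $C_{\chi,l}$, a contradiction. □

### 2.3 Domination

Let $Q$ be a finitely supported probability measure on a family $\mathcal C$. We say that $y$ *$\varepsilon$-dominates* $x$ if

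$$Q\{C:x\in C,\ y\notin C\}\le\varepsilon.$$

**Definition.** Let $d\ge1$ and $q\in\{1,2\}$. The family $\mathcal C$ has *property $D(d,q)$* if, for every such $Q$ and every $\varepsilon\in(0,1]$, there is a finitely valued random point $Y$ of $X$ with

$$P\{Y\ \varepsilon\text{-dominates }x\}\ge\exp\{-d\ln^q(e/\varepsilon)\}\quad\text{for every }x\in X.$$

This one-sided covering property is related to the containers for halfspaces of [3]. The next proof uses the sampling lemma of [4], [10].

**Proposition 1.** If $X\subset R^n$ is convex, then its convex subsets have property $D(3n,1)$.

**Proof.** Choose a finite set $S\subset X$ that realizes every occurring pattern of membership in the sets charged by $Q$. It suffices to dominate the points of $S$. Replace $X$ by $\operatorname{conv}S$ and each $C$ by $\operatorname{conv}(C\cap S)\subset C$. Domination of a point of $S$ for the new sets implies domination for the old ones. We may thus assume that all sets are compact.

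Put $m=\lfloor2n/\varepsilon\rfloor$ and draw $C_1,\dots,C_{m+1}$ independently from $Q$. For an index set $I$, let $y_I$ be the lexicographically least point of $X\cap\bigcap_{i\in I}C_i$, or a fixed point of $X$ if this set is empty.

Suppose the set is nonempty. Apply Helly's theorem to the sets $C_i$, $i\in I$, and the convex set of points of $X$ that strictly precede $y_I$. This gives $B\subset I$ with $|B|\le n$ and $y_B=y_I$. For $i\in I\setminus B$ we have $y_{I\setminus\{i\}}=y_I$. Hence at most $n$ indices $i\in I$ satisfy $y_{I\setminus\{i\}}\notin C_i$.

Fix $x$, and take $I=\{i\le m+1:x\in C_i\}$ and $J=I\setminus\{m+1\}$. By symmetry,

$$P\{x\in C_{m+1},\ y_J\notin C_{m+1}\}\le\frac n{m+1}\le\frac\varepsilon2.$$

By Markov's inequality, $y_J$ $\varepsilon$-dominates $x$ with probability at least $1/2$. Let $Y=y_B$, where $B$ is uniform among the subsets of $\{1,\dots,m\}$ with at most $n$ elements. There are at most $(2e/\varepsilon)^n$ such subsets, and one of them gives $y_J$. The probability of domination is therefore at least $\frac12(2e/\varepsilon)^{-n}\ge(e/\varepsilon)^{-3n}$. □

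A general convexity has no lexicographic order. We replace the order by a potential that counts shattered configurations. This idea is adapted from the disambiguation of partial concept classes in [1].

**Proposition 2.** A convexity with Radon number at most $r$ has property $D(d,2)$, where $d$ depends only on $r$.

**Proof.** Take $K$ from Lemma 3. All sets $C$ below belong to the support of $Q$. Let $\mathcal E$ be the set of $K$-tuples of such sets with empty intersection, and put $\gamma=\frac12(\varepsilon/(2K))^K$.

*Step 1. If a subfamily $\mathcal G$ satisfies $Q^K(\mathcal E\cap\mathcal G^K)\le2\gamma$, then some $y\in X$ satisfies $Q\{C\in\mathcal G:y\notin C\}\le\varepsilon/2$.*

Assign weights $a_{\mathcal F}\ge0$ to the subfamilies $\mathcal F\subset\mathcal G$ that have at most $K$ members and empty intersection. Maximize the total weight $a$ subject to

$$\sum_{\mathcal F\ni C}a_{\mathcal F}\le Q(C),\qquad C\in\mathcal G.$$

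By Lemma 3, any $K$ of these subfamilies admit a selection in $\mathcal E$. Therefore

$$a^K\le\sum_{(C_1,\dots,C_K)\in\mathcal E\cap\mathcal G^K}\ \prod_{j=1}^K\sum_{\mathcal F\ni C_j}a_{\mathcal F}\le2\gamma,$$

that is, $a\le\varepsilon/(2K)$. The sets whose constraints are tight have total mass at most $Ka\le\varepsilon/2$. By maximality, any $K$ or fewer of the remaining sets intersect. Lemma 3, applied to $K$ equal subfamilies, gives a point $y$ common to all the remaining sets.

*Step 2. The potential.* Say that $V\subset X$ *shatters* $(\tau_1,\dots,\tau_k)\in\mathcal E^k$, $k\ge0$, if $V\cap C_1\cap\dots\cap C_k\ne\emptyset$ whenever $C_j$ is an entry of $\tau_j$ for each $j$. Give this sequence the weight $\prod_j(Q^K(\tau_j)/\gamma)$. Let $\Psi(V)$ be the total weight of the sequences shattered by $V$. A nonempty $V$ shatters the empty sequence, and by Lemma 3 it shatters no sequence of length $K$ or more. Thus

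$$1\le\Psi(V)\le\sum_{k<K}\gamma^{-k}<\gamma^{-K}\qquad(V\ne\emptyset).\tag{4}$$

For $V\neq\emptyset$ put

$$\mathcal G(V)=\Big\{C:\Psi(V\cap C)>\Big(1-\frac1{2K}\Big)\Psi(V)\Big\}.$$

Let $\tau\in\mathcal E\cap\mathcal G(V)^K$. Every sequence shattered by $V\cap C$ is shattered by $V$. Hence the sequences shattered by $V\cap C$ for all $K$ entries $C$ of $\tau$ have total weight at least $\Psi(V)/2$. Appending $\tau$ to any of them gives a sequence shattered by $V$. Summing over $\tau$, we obtain

$$\Psi(V)\ge\gamma^{-1}Q^K(\mathcal E\cap\mathcal G(V)^K)\,\Psi(V)/2.$$

So Step 1 applies to $\mathcal G(V)$ and gives a point $y(V)$. If $y(V)$ does not $\varepsilon$-dominate $x$, then

$$Q\{C:x\in C,\ C\notin\mathcal G(V)\}>\varepsilon/2.\tag{5}$$

*Step 3. The random point.* Put $J=\lceil2K^2\ln(1/\gamma)\rceil$ and draw $C_1,\dots,C_J$ independently from $Q$. Let $V_0=X$ and $V_j=V_{j-1}\cap C_j$, and define $y(\emptyset)$ arbitrarily.

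Fix $x$. Call draw $j$ *successful* if some $y(V_i)$ with $i<j$ $\varepsilon$-dominates $x$, or if $x\in C_j$ and $C_j\notin\mathcal G(V_{j-1})$. By (5), all $J$ draws are successful with probability at least $(\varepsilon/2)^J$. In that event some $y(V_i)$ with $i<J$ $\varepsilon$-dominates $x$. Indeed, otherwise $x\in V_J$ and

$$\Psi(V_J)\le e^{-J/(2K)}\Psi(X)<1,$$

contrary to (4).

Take $Y=y(V_i)$ with $i$ uniform on $\{0,\dots,J-1\}$. The probability of domination is at least $J^{-1}(\varepsilon/2)^J\ge(\varepsilon/4)^J$. Since $J\le M(r)\ln(e/\varepsilon)$, the assertion follows. □

### 2.4 Bias of Empirical Minima

Let $w=w^1+\dots+w^k$ be a function on $X\times R^s$ and $H=H^1+\dots+H^k$ a function on $R^s$. Assume that all terms are Borel in $z$ and that $\mathsf EH(\xi)<\infty$. Put

$$\nu=\inf_x\mathsf E_Fw(x,\xi),\qquad\nu_N=\inf_x\mathsf E_{F^N}w(x,\xi).$$

**Proposition 3.** Let $\mathcal C$ have property $D(d,q)$. If

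1. $0\le w^j(x,z)\le H^j(z)$, and all sublevel sets of $w^j(\cdot,z)$ belong to $\mathcal C$,
2. $\nu_N$ is a Borel function of the sample and $\mathsf E\nu_N\to\nu$,

then for every $p>2$ and $N\ge1$

$$\nu-\mathsf E\nu_N\le M(p)\,(\mathsf EH(\xi)^p)^{1/p}\sqrt{d/N}.\tag{6}$$

If, in addition, $H(\xi)$ has scale $c$, then

$$\nu-\mathsf E\nu_N\lesssim c\,\rho_q(N/d)\qquad\text{for }N\ge d.\tag{7}$$

By Lemma 2, condition 2 holds whenever the functions $w(x,\cdot)$ have a common Lipschitz constant and $\xi$ has a moment of order greater than one.

**Proof.** We compare the sample sizes $2N$ and $N$. Fix points $z^1,\dots,z^{2N}$. For $f\in R^{2N}$, let $\bar f$ be the mean of its coordinates and let $|f|_p=(\frac1{2N}\sum_i|f(i)|^p)^{1/p}$. Regard $H$ as the vector $(H(z^i))_i$. We may assume that it is nonzero.

*Step 1. Discretization.* Let $\eta>0$. Define a measure $\mu_i$ on $\mathcal C$ by placing mass $\eta$ on $\{x:w^j(x,z^i)\le l\eta\}$ for each $j$ and each integer $1\le l\le H^j(z^i)/\eta$. Add mass on the set $X$ to make the total equal to $H(z^i)$. Put

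$$w_x(i)=\mu_i\{C:x\notin C\}.$$

Then $|w_x(i)-w(x,z^i)|\le k\eta$ and $0\le w_x\le H$, and only finitely many vectors $w_x$ occur. Let $Q$ be the normalization of $\sum_i\mu_i$. If $y$ $\varepsilon$-dominates $x$, then

$$|(w_y-w_x)_+|_1\le\varepsilon|H|_1.\tag{8}$$

*Step 2. Entropy of the efficient points.* For $\Lambda\ge1$, let $E_\Lambda$ be the set of vectors $w_x$ such that

$$|(w_x-w_y)_+|_1\le\Lambda\,|(w_y-w_x)_+|_1\quad\text{for all }y\in X.$$

If $w_x\in E_\Lambda$ and $y$ $\varepsilon$-dominates $x$, then (8) gives $|w_x-w_y|_1\le2\Lambda\varepsilon|H|_1$. Two elements of $E_\Lambda$ at distance greater than $4\Lambda\varepsilon|H|_1$ therefore have no common dominating point. By property $D(d,q)$, a subset of $E_\Lambda$ with this separation has at most $\exp\{d\ln^q(e/\varepsilon)\}$ elements.

Take a maximal separated subset with $\varepsilon=\delta/(4\Lambda)$, where $0<\delta\le1$. It is a $\delta|H|_1$-net of $E_\Lambda$ in the norm $|\cdot|_1$. The logarithm of its size is at most

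$$d\,b_\Lambda^2\ln^q(e/\delta),\qquad b_\Lambda=\ln(4e\Lambda).\tag{9}$$

*Step 3. Interpolation.* Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, and put

$$S(f)=\frac1{2N}\sum_{i=1}^N\sigma_i\big(f(i)-f(N+i)\big),\qquad\psi(t)=\min_x\{\bar w_x+tS(w_x)\}.$$

Thus $\psi(0)$ is the empirical minimum for all $2N$ points. The value $\psi(1)$ is the empirical minimum for $N$ points, one chosen at random from each pair $\{z^i,z^{N+i}\}$.

Let $t_j=1-2^{-j}$. The objective in $\psi(t_j)$ is a mean of the coordinates of $w_x$ with weights $1\pm t_j\in[2^{-j},2]$. A minimizer $x$ therefore satisfies

$$2^{-j}|(w_x-w_y)_+|_1\le2\,|(w_y-w_x)_+|_1\quad\text{for all }y,$$

so $w_x\in E_{2^{j+1}}$. Using this $x$ in $\psi(t_{j-1})$ gives $\psi(t_{j-1})-\psi(t_j)\le-2^{-j}S(w_x)$. Since $\psi$ is continuous and $S$ is symmetric,

$$\psi(0)-\mathsf E_\sigma\psi(1)\le\sum_{j\ge1}2^{-j}\,\mathsf E_\sigma\max_{f\in E_{2^{j+1}}}S(f).\tag{10}$$

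*Step 4. Maxima over the efficient points.* The variable $S(f)$ is sub-Gaussian with variance parameter $|f|_2^2/N$, and $|S(f)|\le|f|_1$.

Let $p>2$ and $a=(p-2)/(2p-2)$. If $|f|\le H$ coordinatewise, Hölder's inequality gives $|f|_2\le|f|_1^a|H|_p^{1-a}$. The net in (9) is thus a $\delta^a|H|_p$-net in $|\cdot|_2$. The $|\cdot|_2$-diameter of $E_\Lambda$ is at most $|H|_p$. Dudley's entropy bound [22, Section 2.2] gives, with an absolute constant $M$,

$$\mathsf E_\sigma\max_{E_\Lambda}S\le M b_\Lambda|H|_p\sqrt{d/N}\int_0^1\ln^{q/2}(e\,v^{-1/a})\,dv.\tag{11}$$

For a second bound, let $u=N/d\ge1$ and use the single net with $\delta=1/u$. Split each of its elements as $f=\min(f,T)+(f-T)_+$. The maximal inequality for finitely many sub-Gaussian variables gives

$$\mathsf E_\sigma\max_{E_\Lambda}S\le\frac{|H|_1}u+|(H-T)_+|_1+b_\Lambda\sqrt{\frac{2\ln^q(eu)}u}\;|\min(H,T)|_2.\tag{12}$$

*Step 5. Summation.* Insert (11) or (12) into (10), and note that $\sum_j2^{-j}b_{2^{j+1}}<\infty$. The resulting bounds do not depend on $\eta$, so we let $\eta\to0$. Then put $z^i=\xi^i$ and take expectations. The selected half is an independent sample of size $N$.

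By Jensen's inequality, (11) bounds $\mathsf E\nu_{2N}-\mathsf E\nu_N$ by an expression of the form (6). For $\alpha\le2$, inequality (12) and Lemma 1(2) bound it by an expression of the form (7). Add these bounds for the sample sizes $N,2N,4N,\dots$ and use condition 2. The series converge because

$$\rho_q(2^ju)\le(1+j)^2\,2^{-j\min\{1/2,\,1-1/\alpha\}}\rho_q(u).$$

This proves (6), and (7) for $\alpha\le2$. For $\alpha>2$, (7) follows from (6) with $p=(2+\alpha)/2$. □

## 3 Main Results

We work with the following assumptions.

- **A.1** For every $x\in X$, the function $g_0(x,\cdot)$ is Lipschitz with a constant $L$ independent of $x$, and $\varphi(F)>-\infty$.
- **A.2** The vectors $\xi^1,\xi^2,\dots$ are independent with distribution function $F$.
- **A.3** There are $\alpha>1$ and $c_1,\dots,c_s\ge0$ with $P\{|\xi_i|>t\}\le(c_i/t)^\alpha$ for all $t>0$. We put $c=\sum_ic_i$.
- **A.4** All sets $\{x\in X:g_0(x,z)\le t\}$, $z\in R^s$, $t\in R$, belong to the family $\mathcal C$.

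The hypotheses of [15, Theorem 4] imply A.1–A.3 with $\alpha=\min_i\alpha_i$. The dependence among the components of $\xi$ is arbitrary.

### 3.1 Convergence Rate

**Theorem 1.** Let A.1–A.4 hold. If $\mathcal C$ has property $D(d,q)$, then

$$\mathsf E|\varphi(F^N)-\varphi(F)|\le M(\alpha)\,Lc\,\rho_q(N/d)\qquad\text{for }N\ge d.\tag{13}$$

In particular:

1. If $X\subset R^n$ is convex and $g_0(\cdot,z)$ is quasiconvex for every $z$, the mean error is at most $M(\alpha)\,Lc\,\rho_1(N/n)$ for $N\ge n$.
2. If $\mathcal C$ is a convexity with Radon number $r<\infty$, the mean error is at most $M(\alpha,r)\,Lc\,\rho_2(N)$ for $N\ge1$.

In each case, $N^\beta|\varphi(F^N)-\varphi(F)|\to0$ in mean for every $\beta<\min\{1/2,1-1/\alpha\}$.

**Proof.** The value $\varphi(F^N)$ is a finite Lipschitz function of the sample. Using $|a|=-a+2a_+$ and a nearly optimal decision in (1), we obtain

$$\mathsf E|\varphi(F^N)-\varphi(F)|\le\varphi(F)-\mathsf E\varphi(F^N)+2\sup_x\mathsf E\big|\mathsf E_{F^N}g_0(x,\xi)-\mathsf E_Fg_0(x,\xi)\big|.\tag{14}$$

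Since $|g_0(x,\xi)-g_0(x,0)|\le L\|\xi\|$, Lemma 1 shows that the last term is $\lesssim Lc\rho_0(N)\le Lc\rho_q(N/d)$. It remains to bound the bias.

Let $\eta>0$ and choose $x_0$ with $\mathsf E_Fg_0(x_0,\xi)\le\varphi(F)+\eta$. Put

$$v_x(z)=g_0(x,z)-g_0(x_0,z)+\eta,\qquad h(z)=2L(\|z\|+\mathsf E\|\xi\|).$$

Then $\mathsf E_Fv_x\ge0$ and $|v_x-\mathsf E_Fv_x|\le h$. It follows that

$$\min(v_x,h)\ge v_x-\mathsf E_Fv_x\ge-h.$$

Hence $w(x,\cdot)=\min(v_x,h)+h$ satisfies $0\le w\le2h$ and $\nu\ge\mathsf E_Fh$. Each sublevel set of $w(\cdot,z)$ is either $X$ or a sublevel set of $g_0(\cdot,z)$. The functions $w(x,\cdot)$ have a common Lipschitz constant, and $2h(\xi)$ has scale $\lesssim Lc$. Since $w\le v_x+h$,

$$\mathsf E\nu_N\le\mathsf E\varphi(F^N)-\varphi(F)+\eta+\mathsf E_Fh.$$

Thus $\varphi(F)-\mathsf E\varphi(F^N)\le\eta+\nu-\mathsf E\nu_N$. Apply (7) and let $\eta\to0$ to obtain (13).

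Parts 1 and 2 follow from Propositions 1 and 2. For $N<d$ use the trivial bound $L\,\mathsf E\mathcal W_N\le2L\,\mathsf E\|\xi\|\lesssim Lc$. □

### 3.2 Optimality of the Rate

We first show that part 1 of Theorem 1, including its logarithms, cannot be improved as a bound valid for all $s$.

**Theorem 2.** Let $\alpha>1$, $N\ge n\ge2$ and $X=[-1,1]^n$. There exist $s$, $F$ and $g_0$, depending on $\alpha$, $n$ and $N$, such that

1. A.1–A.3 hold with $L=c=1$,
2. $g_0$ is uniformly continuous, and quasiconvex in $x$,
3. $\varphi(F)-\mathsf E\varphi(F^N)\gtrsim\rho_1(N/n)$.

**Proof.** *Step 1. A problem with finitely many scenarios.* Put $k=\lfloor n/2\rfloor$ and group the first $2k$ coordinates of $x$ into points $x^1,\dots,x^k$ of the plane. For an integer $m\ge1$, choose distinct points $y_\theta$, $\theta\in\{\pm1\}^m$, on the unit circle. Put

$$C_{l,\sigma}=\operatorname{conv}\{y_\theta:\theta_l=\sigma\},\qquad l\le m,\ \sigma=\pm1.$$

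Then $y_\theta\in C_{l,\sigma}$ if and only if $\theta_l=\sigma$. Let $\zeta\in[0,T]$ be a finitely valued variable with scale 1 and $\mathsf E\zeta\le2^{1-m}$.

A scenario consists of $\zeta$, a fair coin, and uniform labels $b\le k$, $\theta$, $l$, $\sigma$, all independent. According to the coin, its cost is

$$-1\{x^b=y_\theta\}\qquad\text{or}\qquad-\zeta\,1\{x^b\in C_{l,\sigma}\}.$$

Given $b$, the expected cost equals $-\frac12(2^{-m}+\frac12\mathsf E\zeta)$ when $x^b$ is one of the points $y_\theta$. Otherwise it is at least $-\frac12\mathsf E\zeta$, which is no smaller. The former number is therefore the optimal value.

Let $S_{b,l}$ be the sum of $\sigma\zeta$ over the observations of the second kind with labels $b,l$. Choose $x^b=y_\theta$ with $\theta_l=\operatorname{sign}S_{b,l}$, taking $\operatorname{sign}0=1$. This choice is independent of the observed labels $\theta$. Since $1\{\theta_l=\sigma\}=(1+\theta_l\sigma)/2$, its expected empirical cost lies below the optimal value by $\frac{km}{2N}\mathsf E|S_{1,1}|$.

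Put $v=N/(km)$ and $V=\mathsf ES_{1,1}^2=\frac v2\mathsf E\zeta^2$. By Lemma 1(4), the bias is at least

$$\frac{V}{2v\sqrt{3V+T^2}}.\tag{15}$$

*Step 2. Choice of the parameters.* Let $u=N/n$, so that $2u/m\le v\le3u/m$. With $m=1$ and $\zeta=T=1$, expression (15) is $\gtrsim u^{-1/2}$. This settles the case $\alpha>2$, and also the case where $u$ is bounded in terms of $\alpha$.

Let $\alpha\le2$ and let $u$ be large. Put $\kappa=(1-1/\alpha)/2$ and $m=\lfloor\kappa\log_2u\rfloor$. Then $v\asymp u/\ln u$ and $v\ge\sqrt u$.

If $\alpha<2$, let $\zeta=T=v^{1/\alpha}$ with probability $1/v$, and $\zeta=0$ otherwise. Then $\zeta$ has scale 1, $\mathsf E\zeta=v^{-2\kappa}\le2^{-m}$ and $V=T^2/2$. So (15) is $\gtrsim v^{1/\alpha-1}\asymp\rho_1(u)$.

If $\alpha=2$, let $P\{\zeta=2^j\}=4^{-j}/2$ for the integers $m\le j\le\frac12\log_2v$, and $\zeta=0$ otherwise. Then $\zeta$ has scale 1, $\mathsf E\zeta\le2^{-m}$ and $V\asymp v\ln u$, and we may take $T=\sqrt v$. So (15) is $\gtrsim\sqrt{(\ln u)/v}\asymp\rho_1(u)$.

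*Step 3. Realization in $R^s$.* Each scenario $a$ has a cost $-H_a1_{B_a}(x)$, where $B_a\subset X$ is nonempty, compact and convex. The random height $H_a$ has scale 1. Assign to the scenarios distinct rows $e_a\in\{\pm1\}^s$ of a sufficiently large Hadamard matrix, and put $z_a=H_ae_a/s$. Let $F$ be the law of $z_a$. Then A.3 holds with $c_i=1/s$.

Distinct rows differ in half of their entries, so $\|z_a-z_{a'}\|\ge(H_a+H_{a'})/2$ for $a\ne a'$. For $\eta>0$ define

$$g_0(x,z)=-\sum_a\Big(1-\frac{\operatorname{dist}(x,B_a)}\eta\Big)_+\Big(\frac{H_a}2-\|z-z_a\|\Big)_+.$$

At most one term is nonzero at each $z$. Hence $g_0$ is quasiconvex in $x$ and 1-Lipschitz in $z$. It is also uniformly continuous.

As $\eta\downarrow0$, $g_0(x,z_a)$ increases to $-\frac12H_a1_{B_a}(x)$. On a compact set, the minima of an increasing sequence of continuous functions converge to the minimum of the limit. The bias thus tends to half of the bias in Step 1, and a small $\eta$ completes the proof. □

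The next theorem shows that the Radon number decides the exponent for every convexity.

**Theorem 3.** Let $\mathcal C$ be a convexity on $X$, and fix $s\ge1$ and $\alpha>1$. Let $\mathcal R_N$ be the supremum of $\mathsf E|\varphi(F^N)-\varphi(F)|$ over all $g_0$ and $F$ that satisfy A.1–A.4 with $L=c=1$. Then

$$\lim_{N\to\infty}\frac{\ln(1/\mathcal R_N)}{\ln N}=\begin{cases}\min\{\frac12,\,1-\frac1\alpha\}&\text{if the Radon number is finite},\\[2pt] \min\{\frac12,\,\frac1s,\,1-\frac1\alpha\}&\text{otherwise}.\end{cases}$$

For $s\ge3$ and $\alpha>2$, we have $\mathcal R_N=O(N^{-1/2})$ if and only if the Radon number is finite.

**Proof.** The upper bound on $\mathcal R_N$ in the first case is Theorem 1. In the second case it is the known bound of Lemma 2, with $p\uparrow\alpha$.

For the lower bounds, first take $g_0(x,z)=z_1$ and $\xi_2=\dots=\xi_s=0$. Let $\xi_1$ be a uniform sign, or let it equal $\pm N^{1/\alpha}$ with probability $1/(2N)$ each and zero otherwise. Lemma 1(4) gives $\mathcal R_N\ge\frac12\max\{N^{-1/2},N^{1/\alpha-1}\}$.

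Now let the Radon number be infinite. There are points $y_\theta$, $\theta\in\{\pm1\}^N$, that cannot be split into two parts with intersecting hulls. Let $C_{l,\sigma}$ be the hull of $\{y_\theta:\theta_l=\sigma\}$. Then $C_{l,1}\cap C_{l,-1}=\emptyset$.

Choose $2N$ grid points $z_{l,\sigma}\in[0,1/s]^s$ at mutual distances at least $2h$, where $h=\kappa_sN^{-1/s}$ and $\kappa_s>0$. Let $F$ be uniform on these points, and put

$$g_0(x,z)=-\sum_{l,\sigma}1\{x\in C_{l,\sigma}\}\,(h-\|z-z_{l,\sigma}\|)_+.$$

Assumptions A.1–A.4 hold with $L=c=1$, and $\varphi(F)=-h/2$. Let $S_l$ be the number of observations at $z_{l,1}$ minus the number at $z_{l,-1}$. The decision $y_\theta$ with $\theta_l=\operatorname{sign}S_l$ gives

$$\varphi(F^N)\le-\frac h2-\frac h{2N}\sum_{l=1}^N|S_l|.$$

Since $\mathsf ES_l^2=1$, Lemma 1(4) gives $\mathsf E|S_l|\ge1/2$. Hence $\mathcal R_N\ge h/4$. □

### 3.3 A Fixed Continuous Cost

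For a fixed problem that satisfies the continuity hypothesis of [15], the additional logarithms in Theorem 1 disappear. Write $|\cdot|$ for the Euclidean norm in $R^n$ and put

$$\omega_\delta(z)=\sup\{|g_0(x,z)-g_0(x',z)|:x,x'\in X,\ |x-x'|\le\delta\}.$$

Let $\mathcal X(F)$ denote the set of optimal solutions of (1).

**Theorem 4.** Let A.1–A.4 hold for a convexity with a finite Radon number. If

1. $X$ is compact and $g_0$ is continuous,
2. $\mathsf E\,\omega_\delta(\xi)^p\to0$ as $\delta\to0$, for some $p>2$,

then there is a finite set $A\subset\mathcal X(F)$ such that

$$\varphi(F^N)=\min_{a\in A}\mathsf E_{F^N}g_0(a,\xi)+O_P(N^{-1/2}).\tag{16}$$

Consequently $\varphi(F^N)-\varphi(F)=O_P(\rho_0(N))$. If $\mathcal X(F)$ is finite, then (16) holds with $A=\mathcal X(F)$ and remainder $o_P(N^{-1/2})$.

**Proof.** The expected cost is continuous, so $\mathcal X(F)$ is nonempty and compact. Fix $\delta$ with $\mathsf E\omega_\delta(\xi)^p<\infty$. Cover $\mathcal X(F)$ by open $\delta$-balls with centres in a finite set $A\subset\mathcal X(F)$. Outside these balls, the expected cost exceeds $\varphi(F)$ by at least a positive constant. Since $\mathcal W_N\to0$ in probability, the minimum in (2) is attained inside the balls with probability tending to one.

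For $a\in A$ put

$$X_a=\{x\in X:g_0(x,z)\le g_0(a,z)+\omega_\delta(z)\text{ for all }z\}.$$

This set belongs to $\mathcal C$ and contains all points of $X$ within distance $\delta$ of $a$. The members of $\mathcal C$ contained in $X_a$ form a convexity on $X_a$ with the same hulls, so its Radon number is no larger. For $x\in X_a$ let

$$v_x(z)=\max\{g_0(x,z)-g_0(a,z),\,-\omega_\delta(z)\}.$$

Then $|v_x|\le\omega_\delta$, $\mathsf E_Fv_x\ge0$ and $v_a=0$. These functions and $\omega_\delta$ are $2L$-Lipschitz. Apply Proposition 2 and (6) to $w(x,\cdot)=v_x+\omega_\delta$ on $X_a$. The nonnegative variable $\Delta_a=-\inf_{x\in X_a}\mathsf E_{F^N}v_x$ then satisfies

$$\mathsf E\Delta_a\le M(p,r)\,(\mathsf E\omega_\delta(\xi)^p)^{1/p}N^{-1/2}.$$

Within distance $\delta$ of $a$ we have $v_x=g_0(x,\cdot)-g_0(a,\cdot)$. Hence, with probability tending to one,

$$0\le\min_{a\in A}\mathsf E_{F^N}g_0(a,\xi)-\varphi(F^N)\le\sum_{a\in A}\Delta_a.$$

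This proves (16), and Lemma 1(3) gives the rate. If $\mathcal X(F)$ is finite, keep $A=\mathcal X(F)$ and let $\delta\to0$. □

**Remark.** Condition 2 holds for every $\alpha>1$ if $g_0$ is uniformly continuous on $X\times Z_F$. For $\alpha>2$ it follows from condition 1 by dominated convergence. If the solution $x^*$ is unique, $\varphi(F^N)$ inherits any nondegenerate normal or stable limit of the sample mean of $g_0(x^*,\xi)$. For costs Lipschitz in $x$ with finite second moments, expansions of this kind are due to Shapiro [21].

## 4 Application to Further Problems

### 4.1 Minima and Sums of Costs

If $\mathcal C$ has property $D(d,q)$, then the unions of $k$ members of $\mathcal C$ have property $D(d\ln^q(ek),q)$. To see this, start from a measure on the unions and select one of the $k$ members uniformly. Domination with accuracy $\varepsilon/k$ for the new measure implies domination with accuracy $\varepsilon$ for the old one. Under A.1–A.3, a minimum of $k$ quasiconvex costs on a convex set therefore satisfies (13) with $d=3n\ln(ek)$ and $q=1$.

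Next let $g_0=g_1+\dots+g_k$. Suppose that each $g_j$ is $L_j$-Lipschitz in $z$, has its sublevel sets in $\mathcal C$, and satisfies $|g_j(x,0)|\le B_j$. Apply Proposition 3 to $w^j=g_j+B_j+L_j\|z\|$ and use (14). Under A.2 and A.3 this gives

$$\mathsf E|\varphi(F^N)-\varphi(F)|\lesssim\rho_q(N/d)\sum_j(B_j+L_jc),\qquad N\ge d.$$

Property $D$ also includes the Vapnik–Chervonenkis case. Suppose that the sets $\{C\in\mathcal C:x\in C\}$, $x\in X$, form a class of VC dimension $v\ge1$. By [13], this class has an $\varepsilon$-net in $L^1(Q)$ with at most $e(v+1)(2e/\varepsilon)^v$ elements. A uniform point of the net gives $D(4v,1)$.

### 4.2 Mixed-Integer Problems

Let $X$ be the intersection of a convex set with $Z^{n_1}\times R^{n_2}$, and let the sublevel sets be traces of convex sets on $X$. Helly's theorem holds for points of $Z^{n_1}\times R^{n_2}$ with $2^{n_1}(n_2+1)$ in place of $n+1$ [2]. The proof of Proposition 1 then applies, with lexicographic minima taken over the mixed-integer points. Under A.1–A.3 we obtain (13) with $q=1$ and $d=3\cdot2^{n_1}(n_2+1)$, without any bound on the integer variables.

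### 4.3 Maximization of a Probability

Let $X\subset R^n$ be compact and convex. Let $h(x,z)$ be continuous, and quasiconvex in $x$. Maximizing $P\{h(x,\xi)\le0\}$ is problem (1) with $g_0=1\{h>0\}$. For every $F$ and an independent sample,

$$\mathsf E|\varphi(F^N)-\varphi(F)|\le M\sqrt{n/N},$$

where $M$ is an absolute constant.

Indeed, apply Proposition 1 and (6) to $w=\min(1,h_+/\eta)$ with $H=1$. Condition 2 of Proposition 3 follows from the uniform law of large numbers for bounded continuous functions with a compact parameter set. As $\eta\downarrow0$, $w$ increases to $g_0$, and the true and empirical minima converge by compactness. Inequality (14) finishes the argument. The sampling-and-discarding bounds of [5] lead to an additional logarithmic factor for this problem.

## 5 Conclusion

For independent samples with Pareto-type marginal tails, the Lipschitz property in the random vector does not by itself give an exponent free of $s$. Among intersection-closed conditions on the sublevel sets, a finite Radon number is exactly what is needed. The exponent is then $\min\{1/2,1-1/\alpha\}$ for every $\alpha>1$, in place of the exponent $1/2-1/\alpha$ stated in [15].

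The results concern optimal values, and no rate is claimed for empirical solutions. For $\alpha\le2$, the exact power of the logarithm is determined for quasiconvex costs uniformly in $s$. We have not determined it for fixed $s$ or for a general convexity.
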